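# Speed Limits for Two Underactuated USVs Sailing Abreast

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast two underactuated unmanned surface vessels (USVs) can follow a path while remaining exactly abreast. We consider identical vessels with diagonal inertia and damping in still water. They move forward, with a bound on the sideslip angle, along a path of periodic curvature $\kappa$. The limits we find apply to every controller, however strong the actuators. At constant speed, the pair has a finite speed limit on every such path other than a line or a circle, even if the sideslip may reach $90^\circ$, in which case a single vessel has none.

When the speed may vary, we determine the minimum lap time exactly for paths whose curvature does not change sign. It is the lap time of one vessel plus a formation penalty. As the sideslip bound tends to zero, the penalty tends to the total variation of $\operatorname{artanh}(d\kappa)$ divided by the sway damping rate, where $2d$ is the separation. If the curvature changes sign, a periodic speed schedule lets a sufficiently narrow pair go arbitrarily fast.

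## I. INTRODUCTION

Surveying a swath, or towing equipment between two boats, calls for vessels that stay side by side through turns. A vessel without side thrusters slips sideways when it turns, and the slip also responds to changes of speed. Two vessels abreast cannot choose their speeds independently, since the outer one must cover more distance than the inner one.

For a single vessel, the sway dynamics on curved paths are studied in [2], [3]. The sway velocity is shown to be bounded when the curvature is below a threshold set by the mass and damping coefficients.

For formations, Eek, Pettersen, Ruud and Krogstad [1] combine line-of-sight guidance with the null-space-based (NSB) method of [4]. Their objective is to keep two USVs on a segment perpendicular to the path while the barycenter follows the path. Their stability theorem concerns the barycenter task, and its curvature condition does not involve the separation. The formation error grows during turns in both their simulations and their sea trials. The method is extended to fleets of underwater vehicles in [5], and [6] also analyzes the formation task, again under sufficient conditions. For wheeled robots, the kinematic restrictions that the separation imposes are described in [7].

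Tracking designs such as [8] start from a reference that already satisfies the vessel dynamics. Recent work [9], [10] reduces the vessel to a unicycle through a point whose position relative to the hull depends on the velocities. That point is not the one which must keep station here. Minimum-time motion along a given path is classical in robotics [11] and has been treated numerically for one ship [12]. We know of no earlier result on the speeds at which the objective of [1] can be met at all.

This paper addresses that question for identical vessels with diagonal inertia and damping, in still water, on paths of periodic curvature. The sideslip is bounded by an angle $\bar\beta\le\pi/2$.

- **Constant speed.** The pair is subject to the sideslip speed limit of a circle of some effective curvature. On a slalom with no net turning, this curvature is, to first order in $d$, proportional to $d$ times the mean of $\kappa^2$. Even for $\bar\beta=\pi/2$, the attainable speeds are unbounded only on lines and circles (Theorem 1).
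- **Free speed, curvature of one sign.** We give the exact minimum lap time in terms of one scalar periodic differential equation. Unless the path is a circle, the pair is strictly slower than one vessel (Theorem 2).
- **Free speed, curvature of both signs.** For fixed $\bar\beta$, a sufficiently narrow pair can have arbitrarily short laps. For fixed $d>0$, we give a lower bound involving the bending energy $\int\kappa^2$, and find the minimum lap time to leading order as $\bar\beta\to0$ (Theorem 3).

Two of these conclusions are also proved with ocean currents and sway–yaw damping (Proposition 1). The mechanism behind the slalom limit, a drift produced by two correlated oscillations, is familiar from periodic forcing of underactuated vehicles [13]. The proof of Theorem 2 uses the comparison idea for cooperative systems [14].

Sections II and III give the model and the objective. Section IV derives the sideslip dynamics, Section V contains the main results, and Section VI gives examples. Section VII concludes. The lemmas are proved in the Appendix.

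## II. VESSEL MODEL

Write $\mathbf e(\psi)=[\cos\psi,\sin\psi]^T$ and $\mathbf n(\psi)=[-\sin\psi,\cos\psi]^T$. A vessel has position $\mathbf p$, heading $\psi$, surge speed $u$, sway speed $v$ and yaw rate $r$.

**Assumption 1.** The two vessels are identical. Their inertia and damping matrices are diagonal, the sway damping is linear, $m_{11}<m_{22}$, and there is no current.

The model of [1] then becomes

$$\dot{\mathbf p}=u\,\mathbf e(\psi)+v\,\mathbf n(\psi),\qquad \dot\psi=r,\qquad \dot v=-aur-bv, \tag{1}$$

$$\dot u=F_u(u,v,r)+\tau_u,\qquad \dot r=F_r(u,v,r)+\tau_r, \tag{2}$$

where $a=m_{11}/m_{22}\in(0,1)$, $b=d_{22}/m_{22}>0$, and $F_u,F_r$ are continuous. We place no limit on the inputs $\tau_u,\tau_r$, so $u$ and $r$ may be any locally Lipschitz functions of time. We use the constants

$$q=\frac1{1-a}>1,\qquad k=aq .$$

## III. CONTROL OBJECTIVES

The path $\mathbf p_p(\theta)$ is parametrized by arc length and has tangent angle $\gamma(\theta)$ and curvature $\kappa=\gamma'$. A prime denotes $d/d\theta$.

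**Assumption 2.** The curvature is smooth, $L$-periodic and not identically zero. The half-separation $d>0$ satisfies $d\max|\kappa|<1$.

The path need not be closed. We call a stretch of length $L$ a lap. The mean of a periodic function over a lap is written $\langle\cdot\rangle$, and its total variation over a lap is written $\operatorname{TV}(\cdot)$.

Label the vessels $+$ and $-$. The barycenter and formation errors of [1] both vanish when

$$\mathbf p_\pm(t)=\mathbf p_p(\theta(t))\mp d\,\mathbf n(\gamma(\theta(t))). \tag{3}$$

The barycenter speed is then $U=\dot\theta$, and the sideslip angles are $\beta_\pm=\psi_\pm-\gamma$, with sign opposite to that in [1]. Fix $\bar\beta\in(0,\pi/2]$ and put $\sigma=\sin\bar\beta$.

A *formation motion* is a solution of (1)–(2) for both vessels on $t\ge0$, together with a $C^1$ function $\theta$ with $\theta(0)=0$, such that:

- equation (3) holds;
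- $0<\inf U\le\sup U<\infty$;
- $|\beta_\pm|\le\bar\beta$.

For $\bar\beta=\pi/2$, the last condition says only that neither vessel moves astern. The motion is *periodic* if $U$ and $\beta_\pm$ are smooth $L$-periodic functions of $\theta$. The *lap time* of a formation motion is $T=\liminf_{\theta\to\infty}L\,t(\theta)/\theta$.

We study the supremum $U^*$ of the speeds of formation motions with constant $U$, and the infimum $T^*$ of the lap times of all formation motions. Setting $d=0$ gives the same problems for a single vessel.

## IV. FORMATION DYNAMICS

Define

$$\kappa_\pm=\pm\kappa,\qquad \ell_\pm=1+d\kappa_\pm,\qquad \lambda_\pm=\ell_\pm^{\,q}.$$

Differentiating (3) gives $\dot{\mathbf p}_\pm=U\ell_\pm\mathbf e(\gamma)$, so that

$$u_\pm=U\ell_\pm\cos\beta_\pm,\qquad v_\pm=-U\ell_\pm\sin\beta_\pm,\qquad r_\pm=U(\kappa+\beta_\pm'). \tag{4}$$

The sway equation in (1) becomes

$$(1-a)(\sin\beta_\pm)'=a\kappa\cos\beta_\pm-\Big(\frac bU+\frac{U'}U+\frac{\ell_\pm'}{\ell_\pm}\Big)\sin\beta_\pm . \tag{5}$$

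Conversely, a smooth periodic $U>0$ and smooth solutions of (5) with $|\beta_\pm|\le\bar\beta$ define a formation motion through (3)–(4).

The last term of (5) can be removed by an integrating factor. Let

$$W=(Ue^{bt})^q,\qquad N_\pm=W\lambda_\pm\sin\beta_\pm .$$

Then (5) and the sideslip bound read

$$N_\pm'=k\kappa\sqrt{W^2\lambda_\pm^2-N_\pm^2},\qquad |N_\pm|\le\sigma W\lambda_\pm . \tag{6}$$

Since $\ln U$ is bounded, we have $W\to\infty$ and

$$T=\frac{L}{qb}\liminf_{\theta\to\infty}\frac{\ln W}{\theta}. \tag{7}$$

Minimizing the lap time therefore means minimizing the growth rate of the single input $W$ in (6).

At constant speed it is more convenient to use $x_\pm=\pm\lambda_\pm\sin\beta_\pm$, which satisfies

$$x_\pm'=k\kappa_\pm\sqrt{\lambda_\pm^2-x_\pm^2}-\frac{qb}{U}x_\pm,\qquad |x_\pm|\le\sigma\lambda_\pm . \tag{8}$$

Each vessel has $\lambda_\pm>1$ in its outer turns and $\lambda_\pm<1$ in its inner turns. The first term of (8) therefore has a positive mean even when left and right turns balance.

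## V. SPEED LIMIT ANALYSIS

Assumptions 1 and 2 hold throughout, except where stated. Lemmas 1 and 2 also hold for $d=0$.

**Lemma 1 (Construction of motions).**

(i) Let $W>0$ and $N_\pm$ be smooth and satisfy (6) with strict inequality. Suppose that all three are multiplied by $e^\mu$ over each lap, with $\mu>0$. Then there is a periodic formation motion with lap time $\mu/(qb)$.

(ii) A smooth $L$-periodic $U>0$ is the speed of a periodic formation motion if, for both signs and all $\theta$,

$$\frac bU>\Big|\frac{U'}U\Big|+\Big|\frac{\ell_\pm'}{\ell_\pm}\Big|+a|\kappa|\cot\bar\beta .$$

Part (ii) shows that $U^*>0$. It also shows that a single vessel with $\bar\beta=\pi/2$ can follow the path at every constant speed.

For the next lemma, define

$$g=\ln\frac{\lambda_+}{\lambda_-}=2q\operatorname{artanh}(d\kappa),\qquad f(s)=\operatorname{sign}(s)\Big(\sqrt{\sigma^{-2}e^{2|s|}-1}-\cot\bar\beta\Big).$$

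The function $f$ is odd, continuous and strictly increasing.

**Lemma 2 (Lag equation).** Let $\kappa\ge0$. The equation

$$z'=k\kappa\,f(g-z) \tag{9}$$

has exactly one $L$-periodic solution. Its total variation depends continuously on $\bar\beta\in(0,\pi/2]$ and satisfies $\operatorname{TV}(z)\le\operatorname{TV}(g)$.

If $g$ is not constant, then $\operatorname{TV}(z)>0$. In that case $\operatorname{TV}(z)/\operatorname{TV}(g)\to1$ as $\bar\beta\to0$ with $d$ fixed, and also as $d\to0$ with $\bar\beta=\pi/2$.

**Lemma 3 (Growth estimate).** Let $\phi$ be smooth and $L$-periodic, and put

$$V=e^{\phi}N_+-e^{-\phi}N_-,\qquad B=e^{\phi}\lambda_++e^{-\phi}\lambda_- .$$

Suppose that $V'\ge\varrho W-\omega|V|$ along a formation motion, where $\varrho,\omega\ge0$ are bounded, measurable and $L$-periodic. Then

$$T\ge\frac1{qb}\int_0^L\Big(\frac{\varrho}{\sigma B}-\omega\Big)d\theta .$$

### A. Constant Speed

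Define the effective curvature

$$\kappa_e=\max_\pm\frac{\langle\kappa_\pm\lambda_\pm\rangle}{\langle\lambda_\pm\rangle}=|\langle\kappa\rangle|+qd\big(\langle\kappa^2\rangle-\langle\kappa\rangle^2\big)+O(d^2).$$

Since $\lambda_\pm$ is an increasing function of $\kappa_\pm$, Chebyshev's covariance inequality gives $\kappa_e\ge|\langle\kappa\rangle|$, strictly unless $\kappa$ is constant. In particular, $\kappa_e>0$.

**Theorem 1.** Under Assumptions 1 and 2:

(a) If $\bar\beta<\pi/2$, then $U^*\le b\tan\bar\beta/(a\kappa_e)$, with equality on circles.

(b) If $\bar\beta=\pi/2$, then $U^*<\infty$ if and only if $\kappa$ is not constant.

*Proof.* On a circle, $\tan\beta_\pm=a\kappa U/b$ solves (5). This gives the equality case in (a), once the bound is proved, and it gives $U^*=\infty$ on circles in (b).

(a) Fix a sign and drop the subscripts of $x$, $\lambda$ and $\beta$. Let $H$ be a primitive of

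$$h(x)=\big(1-\min\{x^2,\sigma^2\}\big)^{-1/2}.$$

Where $\kappa_\pm\ge0$, we have $\lambda\ge1$, so $\min\{x^2,\sigma^2\}\ge\sin^2\beta$ and $h(x)\cos\beta\ge1$. Where $\kappa_\pm\le0$, we have $x^2\le\sin^2\beta$, so $h(x)\cos\beta\le1$. Also $|x|h(x)\le\lambda\tan\bar\beta$. Since $\sqrt{\lambda^2-x^2}=\lambda\cos\beta$, equation (8) gives

$$\big(H(x)\big)'\ge k\kappa_\pm\lambda-\frac{qb}{U}\lambda\tan\bar\beta .$$

The function $H(x)$ is bounded, so the right-hand side has nonpositive mean. Using both signs proves the bound.

(b) Let $\kappa$ be nonconstant, and suppose that there are formation motions with constant speeds tending to infinity. By (8), the functions $x_\pm$ are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to solutions on $[0,\infty)$ of

$$x_\pm'=k\kappa_\pm\sqrt{\lambda_\pm^2-x_\pm^2},\qquad |x_\pm|\le\lambda_\pm . \tag{10}$$

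Suppose first that $\kappa$ has no zero. Then $x_+$ is monotone and has a limit $x_\infty$. Its increments over successive laps tend to zero, so

$$\int_0^L|\kappa|\sqrt{\lambda_+^2-x_\infty^2}\,d\theta=0 .$$

Hence $\lambda_+$ is constant, a contradiction.

Suppose next that $\kappa$ has a zero. Fix a sign and drop the subscripts of $x$ and $\lambda$. At each zero of $\kappa$ we have $|x|\le\lambda=1$, and $x$ is monotone between zeros. Thus $|x|\le1$ from the first zero on. For $\eta>0$, put $\hat x=x/(1+\eta)$ and $\hat\lambda=\lambda/(1+\eta)$. Then

$$(\arcsin\hat x)'=k\kappa_\pm\sqrt{\frac{\hat\lambda^2-\hat x^2}{1-\hat x^2}} .$$

The square root is at least $\hat\lambda$ if $\hat\lambda\ge1$, and at most $\hat\lambda$ if $\hat\lambda\le1$. The right-hand side is therefore at least $k\kappa_\pm\hat\lambda$, except possibly where $1<\lambda<1+\eta$. There it is nonnegative, while $\kappa_\pm\hat\lambda\le\kappa_\pm\le\eta/d$. In all cases,

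$$(\arcsin\hat x)'\ge k\big(\kappa_\pm\hat\lambda-\eta/d\big).$$

Averaging and letting $\eta\to0$ gives $\langle\kappa_\pm\lambda_\pm\rangle\le0$ for both signs. This contradicts $\kappa_e>0$. ∎

### B. Free Speed, Curvature of One Sign

We take $\kappa\ge0$, since the case $\kappa\le0$ is its mirror image.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $\kappa\ge0$ and $\bar\beta\in(0,\pi/2]$, and let $z$ be the periodic solution of (9). Then

$$T^*=\frac ab\cot\bar\beta\int_0^L\kappa\,d\theta+\Pi,\qquad \Pi=\frac{\operatorname{TV}(z)}{2qb}, \tag{11}$$

and periodic formation motions have lap times arbitrarily close to $T^*$. The first term of (11) is the minimum lap time of a single vessel.

The penalty $\Pi$ vanishes on circles. If $\kappa$ is not constant, then

$$0<\Pi\le\frac1b\operatorname{TV}\big(\operatorname{artanh}(d\kappa)\big), \tag{12}$$

and $\Pi$ tends to this upper bound as $\bar\beta\to0$. For nonconstant $\kappa$ and $\bar\beta=\pi/2$, we have $T^*\sim d\operatorname{TV}(\kappa)/b$ as $d\to0$.

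*Proof.* We construct a solution of (6) in which at least one vessel is always at its sideslip bound. We then show that no motion is faster, and finally smooth this solution.

*Extremal solution.* Define positive $C^1$ functions $n_\pm$ by $n_-(0)=1$, $n_+(0)=e^{z(0)}$ and

$$(\ln n_\pm)'=k\kappa\cot\bar\beta+\max\{\pm z',0\}.$$

Then $n_+/n_-=e^z$. Put

$$w=\max_\pm\frac{n_\pm}{\sigma\lambda_\pm}.$$

Where $g\ge z$, we have $z'\ge0$ and $w=n_-/(\sigma\lambda_-)$. Hence

$$k\kappa\sqrt{w^2\lambda_-^2-n_-^2}=k\kappa\,n_-\cot\bar\beta=n_-',$$

$$k\kappa\sqrt{w^2\lambda_+^2-n_+^2}=k\kappa\,n_+\big(\cot\bar\beta+f(g-z)\big)=n_+'.$$

Where $g\le z$, the same computation applies with the vessels exchanged. Thus $(w,n_\pm)$ satisfies (6). Over each lap, all three functions are multiplied by $e^\mu$, where

$$\mu=k\cot\bar\beta\int_0^L\kappa\,d\theta+\tfrac12\operatorname{TV}(z).$$

The right-hand side of (11) equals $\mu/(qb)$.

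*Lower bound.* Take any formation motion. By (6), each $N_\pm$ is nondecreasing. If one of them stayed nonpositive, it would be bounded, and then (6) and $W\to\infty$ would force it to infinity. So both are positive from some $\theta_0$ on.

For $\theta\ge\theta_0$, let $R=\min_\pm N_\pm/n_\pm$. The constraints in (6) give $W\ge Rw$. If $i$ is an index that attains the minimum at a given point, then at that point

$$N_i'=k\kappa\sqrt{W^2\lambda_i^2-R^2n_i^2}\ \ge\ Rk\kappa\sqrt{w^2\lambda_i^2-n_i^2}=Rn_i',$$

so $(N_i/n_i)'\ge0$. Since $R$ is the minimum of two $C^1$ functions, it has a nonnegative right derivative everywhere and is nondecreasing. Therefore $W\ge R(\theta_0)w$, and (7) gives $T\ge\mu/(qb)$.

*Upper bound.* Choose $0<\beta_1<\bar\beta$, and let $w,n_\pm,\mu_1$ be the extremal solution and its exponent for the bound $\beta_1$. Note that $\mu_1>0$. Choose $\eta\in(0,1)$ such that

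$$\frac{1+\eta}{1-\eta}\sin\beta_1<\sigma .$$

Choose a smooth $W$ with $(1-\eta)w<W<(1+\eta)w$ and $W(\theta+L)=e^{\mu_1}W(\theta)$.

In the strip $(1-\eta)n_\pm\le N_\pm\le(1+\eta)n_\pm$, the constraint in (6) holds strictly and the differential equation is smooth. The right-hand side of (6) is homogeneous of degree one in $(W,N_\pm)$ and nondecreasing in $W$. So the lower edge of the strip is a subsolution and the upper edge is a supersolution.

The map $N_\pm(0)\mapsto e^{-\mu_1}N_\pm(L)$ thus sends a compact interval into itself and has a fixed point. Lemma 1(i) gives a periodic formation motion with lap time $\mu_1/(qb)$. By Lemma 2, $\mu_1\to\mu$ as $\beta_1\to\bar\beta$. This proves (11).

The argument also applies for $d=0$, where $z=g=0$. The remaining claims follow from Lemma 2. ∎

**Remark 1.** The value (11) does not change when the path and the separation are scaled together. For closed convex paths, a single vessel needs the same time $2\pi a\cot\bar\beta/b$ on all of them. Only the pair is sensitive to the shape.

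### C. Free Speed, General Paths

**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) If $\bar\beta<\pi/2$, then

$$T^*\ge\frac ab\Big(\frac{d}{\sin\bar\beta}\int_0^L\kappa^2\,d\theta-\tan\bar\beta\int_0^L|\kappa|\,d\theta\Big).$$

(b) For a fixed path and fixed $d>0$,

$$\lim_{\bar\beta\to0}\bar\beta\,T^*=\frac ab\int_0^L|\kappa|\,d\theta .$$

(c) Suppose that $\kappa$ takes both signs, and fix $\bar\beta\in(0,\pi/2]$. There are $d_0,U_0>0$ and a smooth $L$-periodic function $S>0$ with the following property. For all $d<d_0$ and $\bar U>U_0$, the schedule $U=\bar US(\theta)$ is the speed of a periodic formation motion. In particular, $T^*=0$ for $d<d_0$.

*Proof.* (a) Let $D=N_+-N_-$ and $A_\pm=W\lambda_\pm\cos\beta_\pm>0$. By (6),

$$D'=k\kappa(A_+-A_-)=k\kappa\,\frac{W^2(\lambda_+^2-\lambda_-^2)-D(N_++N_-)}{A_++A_-}.$$

We have $\kappa(\lambda_+-\lambda_-)\ge0$, together with

$$A_++A_-\le W(\lambda_++\lambda_-),\qquad |N_++N_-|\le(A_++A_-)\tan\bar\beta .$$

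It follows that

$$D'\ge k|\kappa|\,|\lambda_+-\lambda_-|\,W-k|\kappa|\tan\bar\beta\,|D|. \tag{13}$$

Apply Lemma 3 with $\phi=0$, and use

$$\frac{|\lambda_+-\lambda_-|}{\lambda_++\lambda_-}=\tanh\big(q\operatorname{artanh}(d|\kappa|)\big)\ge d|\kappa| .$$

(b) For the upper bound, fix $\delta>0$ and take

$$U=\frac{b\tan\bar\beta}{a\sqrt{\kappa^2+\delta^2}} .$$

This satisfies Lemma 1(ii) for small $\bar\beta$, and its lap time is $(a/b)\cot\bar\beta\int_0^L\sqrt{\kappa^2+\delta^2}\,d\theta$. Let $\bar\beta\to0$ and then $\delta\to0$.

For the lower bound, take $\phi=\Phi(\kappa)$ in Lemma 3. Here $\Phi$ is smooth, odd and nondecreasing, vanishes on $[-\delta,\delta]$, and equals $1/\delta$ on $[2\delta,\infty)$.

Where $|\kappa|\le\delta$, we have $\phi=\phi'=0$. By (13), we may take $\varrho=0$ and $\omega=k|\kappa|\tan\bar\beta$ there.

Where $|\kappa|>\delta$, let $B_1>B_2$ be the two numbers $e^{\pm\phi}\lambda_\pm$. The larger belongs to the outer vessel, so (6) gives $V'\ge\varrho W$ with

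$$\varrho=k|\kappa|(B_1\cos\bar\beta-B_2)-\sigma|\phi'|B .$$

Since $d>0$, the difference $B_1-B_2$ is bounded away from zero on this set. Hence $\varrho>0$ there for small $\bar\beta$, and we take $\omega=0$.

Finally, $(B_1-B_2)/B\ge\tanh|\phi|$. Lemma 3 now yields

$$\liminf_{\bar\beta\to0}\sigma T^*\ge\frac ab\tanh(1/\delta)\int_{\{|\kappa|\ge2\delta\}\cap[0,L]}|\kappa|\,d\theta ,$$

and we let $\delta\to0$.

(c) Since $\kappa$ takes both signs, there is a smooth periodic $y>0$ with $\langle\kappa y\rangle=0$. We can also arrange that $\langle\kappa/y\rangle\ne0$. To see this, take a smooth periodic $\zeta\not\equiv0$, supported where $\kappa>0$, with $\langle\kappa\zeta\rangle=0$. The function $s\mapsto\langle\kappa/(y+s\zeta)\rangle$ is strictly convex near $0$, so a small $s$ makes it nonzero.

Define $\beta_0=\arctan(\eta/y)$, where $\eta$ has the sign of $\langle\kappa/y\rangle$ and is so small that $|\beta_0|<\bar\beta$. Put

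$$\nu=\big(a\kappa-(1-a)\beta_0'\big)\cot\beta_0 .$$

Then $\langle\nu\rangle=a\langle\kappa y\rangle/\eta=0$, so $S=\exp\int_0^\theta\nu$ is periodic. With $U=\bar US$, equation (5) becomes

$$(1-a)\beta_\pm'=a\kappa-\Big(\nu+\frac{b}{\bar US}+\frac{\ell_\pm'}{\ell_\pm}\Big)\tan\beta_\pm . \tag{14}$$

At the parameter values $d=0$ and $1/\bar U=0$, the function $\beta_0$ is a periodic solution of (14). Its Floquet exponent is

$$-q\langle\nu\sec^2\beta_0\rangle=-q\langle\nu\tan^2\beta_0\rangle=-k\langle\kappa\tan\beta_0\rangle=-k\eta\langle\kappa/y\rangle<0 .$$

Apply the implicit function theorem to the period map. For small $d$ and $1/\bar U$, both equations (14) have periodic solutions close to $\beta_0$, and these respect the sideslip bound. The lap time is $L\langle1/S\rangle/\bar U$, which tends to zero as $\bar U\to\infty$. ∎

**Remark 2.** On a path whose curvature changes sign, the limits $d\to0$ and $\bar\beta\to0$ of $\bar\beta T^*$ do not commute. For a sufficiently narrow pair with $\bar\beta=\pi/2$, Theorems 2 and 3 also give a complete classification. The minimum lap time is positive exactly when the curvature is nonconstant and does not change sign. A slalom can then be run arbitrarily fast, but an ellipse that is not a circle cannot.

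### D. Feedback Control and Ocean Currents

The limits also apply to controllers that only reach the formation asymptotically.

**Corollary 1.** Let Assumptions 1 and 2 hold. Consider a solution of (1)–(2), under any controller, with bounded velocities and inputs, with $u_\pm\ge0$, and with $v_\pm^2\le\sigma^2(u_\pm^2+v_\pm^2)$. Suppose that the errors in (3) tend to zero for some $C^1$ path variable whose rate lies between positive constants. Then $\liminf Lt/\theta\ge T^*$. If in addition $\dot\theta\to U$, then $U\le U^*$.

*Proof.* Let $t_j$ be the time at which $\theta=jL$. Restart the solution at $t_j$, and apply the rigid motion that takes $\mathbf p_p(\cdot+jL)$ to $\mathbf p_p(\cdot)$. The restarted states and path variables are uniformly Lipschitz and are bounded at the initial time.

Along any sequence $j\to\infty$, a subsequence therefore converges locally uniformly. The limit satisfies (1) and (3) with Lipschitz $u_\pm,r_\pm$, and it obeys the same bounds. Its path speed $|\dot{\mathbf p}_+|/\ell_+$ is continuous, so it is a formation motion. If $\dot\theta\to U$, it has constant speed $U$, which proves the second claim.

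Now suppose that $\liminf t_j/j<T_1<T^*$. For each $n$, there is $j\ge n$ such that $t_{j+i}-t_j\le iT_1$ for all $1\le i\le n$. Otherwise we could chain together blocks of at most $n$ laps, each with mean lap time above $T_1$, and obtain $\liminf t_j/j\ge T_1$. A limit along these indices has lap time at most $T_1$, a contradiction. ∎

In particular, no choice of NSB gains gives convergence beyond these limits. In the other direction, the periodic motions constructed above are solutions of the vessel model. Their yaw rates are not identically zero, since that would force $v\equiv0$ and a straight path. They are thus persistently exciting feasible references, of the kind assumed in [8].

**Proposition 1.** Relax Assumption 1 to allow sway–yaw damping and a constant irrotational current $\mathbf V_c$, keeping the inertia diagonal. Measure sideslip through the water. Then $U^*<\infty$ whenever $\kappa$ is not constant. Theorem 3(c) also remains true, except that the sideslip angles need not be periodic.

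*Proof.* The velocities relative to the water satisfy $\dot v_r=-(au_r+c)r-bv_r$, with $c=d_{23}/m_{22}$ [3]. Let $U=\bar US$, with $S\equiv1$ for the first claim, and write

$$U\ell_\pm\mathbf e(\gamma)-\mathbf V_c=U\tilde\ell_\pm\mathbf e(\tilde\gamma_\pm).$$

The differences $\tilde\ell_\pm-\ell_\pm$ and $\tilde\gamma_\pm-\gamma$ are $O(1/\bar U)$ in $C^1$, uniformly in $\theta$. Equation (5) holds with $\tilde\ell_\pm,\tilde\gamma_\pm'$ in place of $\ell_\pm,\kappa$, and with the additional term $c(\tilde\gamma_\pm'+\beta_\pm')/(U\tilde\ell_\pm)$ on the right.

In (8), this term contributes

$$\pm\frac{qc}{U}\,\tilde\ell_\pm^{\,q-1}\big(\tilde\gamma_\pm'+\beta_\pm'\big).$$

Since $|\beta_\pm|\le\pi/2$, integration by parts shows that its integral over a bounded interval is $O(1/U)$. So $x_\pm$ is locally within $O(1/U)$ of a uniformly Lipschitz family, and a subsequence again converges to a solution of (10). The proof of Theorem 1(b) then applies.

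For the second claim, solve the modified equation for $\beta_\pm'$ near $\beta_0$. It differs by $O(d+1/\bar U)$ from the equation for which $\beta_0$ is exponentially stable. Hence the solution starting at $\beta_0(0)$ remains within $O(d+1/\bar U)$ of $\beta_0$ [15, Sec. 9.2]. ∎

## VI. EXAMPLES

### A. An Ellipse

Take semi-axes of 100 m and 60 m, and $d=20$ m. Over one circuit, $d\kappa$ passes four times between $0.12$ and $5/9$. The bound (12) is

$$\frac4b\Big(\operatorname{artanh}\tfrac59-\operatorname{artanh}0.12\Big)\approx\frac{2.02}{b}.$$

Under a small sideslip bound, staying abreast costs about two sway time constants per circuit.

### B. A Short-Wave Slalom

On rapidly winding paths, the constant-speed limit can be computed exactly. Let $\kappa(\theta)=K(\theta/L)$, where $K\not\equiv0$ is smooth and $1$-periodic with zero mean. Put $\bar x_\pm=\sigma\min\lambda_\pm$ and

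$$G_\pm(x)=\Big\langle\kappa_\pm\sqrt{\lambda_\pm^2-x^2}\Big\rangle,\qquad |x|\le\bar x_\pm .$$

These functions are even and do not depend on $L$. They are positive by Chebyshev's inequality.

**Proposition 2.** Under Assumptions 1 and 2, with $K$, $d$ and $\bar\beta$ fixed,

$$\lim_{L\to0}U^*=\hat U:=\frac ba\min_\pm\ \max_{0\le x\le\bar x_\pm}\frac{x}{G_\pm(x)} .$$

Moreover, $\hat U\to0$ as $d\max|K|\to1$, and

$$\lim_{d\to0}d\,\hat U=\frac{b\,\sin\big(2\min\{\bar\beta,\pi/4\}\big)}{2k\langle K^2\rangle}. \tag{15}$$

*Proof.* A solution of (8) changes by $O(L)$ during a lap, and the square root is Hölder continuous with exponent $1/2$. If a lap starts at a value $x$ with $|x|\le\bar x_\pm$, the increment over that lap is therefore

$$qL\big(aG_\pm(x)-bx/U\big)+O(L^{3/2}), \tag{16}$$

uniformly for $U$ bounded away from zero.

Let $U_1>\hat U$. For one of the signs, the bracket in (16) has a positive lower bound over all $|x|\le\bar x_\pm$ and $U\ge U_1$. Sample a formation motion once per lap, at a minimizer of $\lambda_\pm$. The samples lie in $[-\bar x_\pm,\bar x_\pm]$, but for small $L$ they increase by a fixed positive amount on each lap. This is impossible, so $\limsup U^*\le\hat U$.

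Now let $U<\hat U$. For each sign, the bracket is positive at $0$ and negative at some $x_1\in(0,\bar x_\pm)$. For small $L$, solutions starting in $[0,x_1]$ stay strictly within the constraint for one lap, and the period map has a fixed point in $[0,x_1]$. Thus $\liminf U^*\ge\hat U$.

As $d\max|K|\to1$, one of the numbers $\bar x_\pm$ tends to zero, while the corresponding $G_\pm$ stays bounded away from zero. Hence $\hat U\to0$.

Finally, since $\langle K\rangle=0$,

$$G_\pm(x)=\Bigg\langle\frac{\kappa_\pm(\lambda_\pm^2-1)}{\sqrt{\lambda_\pm^2-x^2}+\sqrt{1-x^2}}\Bigg\rangle .$$

The numerator is $2qd\kappa^2(1+O(d))$, and the denominator is $2\sqrt{1-x^2}+O(\sqrt d)$ uniformly. Therefore

$$\frac{d\,x}{G_\pm(x)}=\frac{x\sqrt{1-x^2}}{q\langle K^2\rangle}+O(\sqrt d).$$

Since $\bar x_\pm\to\sigma$, maximizing over $x$ gives (15). ∎

For $\bar\beta\le\pi/4$, the limit (15) is $\cos^2\bar\beta$ times the corresponding bound in Theorem 1(a). That bound is therefore asymptotically sharp on narrow short-wave slaloms as $\bar\beta\to0$. In the regime of (15), allowing more than $45^\circ$ of sideslip gains nothing.

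**Remark 3.** For the present model, the curvature condition of [1] is $\max|\kappa|<b/(au_{\max})$, where $u_{\max}$ bounds the surge speeds. Formation motions have $u_\pm\le2U$. Given $U$, choose $K$ so small that the condition holds with any desired margin. Then choose $d$ such that $\hat U<U$, and finally choose $L$ small. No formation motion of speed $U$ exists, even for $\bar\beta=\pi/2$. So the condition under which [1] treats the barycenter task does not ensure that the full objective is feasible.

## VII. CONCLUSION

For two identical USVs with diagonal dynamics in still water, sailing abreast imposes speed limits that no controller can remove. At constant speed, a limit exists on every path of nonconstant periodic curvature. With a free speed schedule, we found the exact minimum lap time when the curvature does not change sign. We also showed that a change of sign removes the limit for narrow formations.

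We have not determined the exact minimum lap time for sign-changing curvature at general $d$ and $\bar\beta$, and we have not treated non-diagonal inertia. Actuator limits leave the impossibility results intact, but may exclude the motions that approach the bounds. Linear damping is inaccurate at large sideslip, so the statements for small $\bar\beta$ are the closest to practice. We do not claim that these limits caused the errors observed in [1].

## APPENDIX

### A. Proof of Lemma 1

(i) The integral $\int_0^\infty W^{-1/q}d\theta$ is finite because $\mu>0$. Multiply $W$ and $N_\pm$ by a common constant so that it equals $1/b$. Define $t(\theta)$ by

$$e^{-bt(\theta)}=b\int_\theta^\infty W(s)^{-1/q}\,ds .$$

Then $t(0)=0$ and $t(\theta+L)=t(\theta)+\mu/(qb)$. The speed $U=1/t'=W^{1/q}e^{-bt}$ is smooth and periodic, and $W=(Ue^{bt})^q$. The angles $\beta_\pm=\arcsin\big(N_\pm/(W\lambda_\pm)\big)$ are smooth and periodic, respect the bound, and solve (5).

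(ii) The strict inequality persists when $\bar\beta$ is replaced by a slightly smaller angle $\beta_1$. Equation (5) is smooth on $[-\beta_1,\beta_1]$ and points inward at both endpoints. Its period map therefore has a fixed point in this interval. ∎

### B. Proof of Lemma 2

The right-hand side of (9) is continuous and nonincreasing in $z$. Solutions therefore exist, and the distance between two solutions is nonincreasing. The interval $[\min g,\max g]$ is forward invariant, so the period map has a fixed point in it. A nonzero distance between solutions decreases strictly where $\kappa>0$. Hence the periodic solution is unique.

As $\bar\beta$ converges in $(0,\pi/2]$, the function $f$ converges locally uniformly. The periodic solutions are uniformly Lipschitz, and every limit is a periodic solution of the limiting equation. By uniqueness and (9), both $z$ and $z'$ converge uniformly. This proves continuity of $\operatorname{TV}(z)$.

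Almost everywhere,

$$|g-z|'=\operatorname{sign}(g-z)\,g'-|z'| .$$

Integrating over a lap gives

$$\operatorname{TV}(z)=k\int_0^L\kappa\,|f(g-z)|\,d\theta\le\operatorname{TV}(g). \tag{17}$$

If $\operatorname{TV}(z)=0$, then $g$ equals the constant $z$ wherever $\kappa>0$. Since $g=0$ wherever $\kappa=0$, continuity forces $g$ to be constant.

For $s>0$, we have $df/ds\ge1/\sigma$, so $|f(s)|\ge|s|/\sigma$. By (17), $\int_0^L\kappa|g-z|\,d\theta\to0$ as $\bar\beta\to0$. Thus $z\to g$ in $L^1_{\rm loc}$ on the open set $\Omega=\{\kappa>0\}$. Total variation on an open set is lower semicontinuous under this convergence. Also $g'=0$ outside $\Omega$, because $\kappa$ is minimal there. Hence $\liminf\operatorname{TV}(z)\ge\operatorname{TV}(g)$, which with (17) gives the first limit.

For $\bar\beta=\pi/2$, we have $|f(s)|\ge\sqrt{2|s|}$, so (17) gives

$$\int_0^L\kappa\sqrt{|g-z|/d}\;d\theta=O(\sqrt d).$$

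The functions $z/d$ are uniformly bounded, and $g/d\to2q\kappa$ in $C^1$. Thus $z/d\to2q\kappa$ in $L^1_{\rm loc}(\Omega)$, and the same semicontinuity argument gives the second limit. ∎

### C. Proof of Lemma 3

Put $Q=\varrho/(\sigma B)-\omega$. We may assume that $\langle Q\rangle>0$, which implies $\langle\varrho\rangle>0$. By (6), $|V|\le\sigma BW$, and hence $V'\ge Q|V|$.

Suppose that $V\le0$ for all $\theta$. Then $|V|'\le-Q|V|$, so $V$ is bounded. But $V'\ge\varrho W-\omega|V|$ and $W\to\infty$ then force $V\to+\infty$, a contradiction.

So $V(\theta_0)>0$ for some $\theta_0$, and for $\theta\ge\theta_0$,

$$\sigma BW\ge V\ge V(\theta_0)\exp\int_{\theta_0}^\theta Q .$$

The claim follows from (7). ∎
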